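# A Sharp Limit Theory for Dirichlet Process Mutual Information Neural Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) is commonly estimated by maximizing the Donsker–Varadhan bound over a neural network. The Dirichlet process mutual information neural estimator (DPMINE) of Fazeliasl, Zhang, Jiang and Kong evaluates this bound on an $N$-atom posterior draw given $n$ observations. Its main guarantee is consistency. We strengthen this to finite-sample bounds and an exact limit law around the true MI, allowing growing networks and unbounded density ratios.

The posterior mean of DPMINE is efficient: its asymptotic variance is $\sigma^2/n$, where $\sigma^2$ is the variance of the pointwise MI. Around this mean the posterior is asymptotically normal with variance $(1/n+1/N)(\sigma^2+\chi^2)$, where the chi-square information $\chi^2$ is at least $e^{\mathrm{MI}}-1$. Replacing the random shuffle by the product of the posterior marginals removes $\chi^2$ and gives calibrated credible intervals when $N/n\to\infty$.

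These results are optimal for network models. If the log density ratio is a bounded fixed-depth ReLU network with $p$ parameters, the minimax risk over all estimators has exact order $n^{-1/2}+p\ln n/n$, and DPMINE attains it. Its posterior mean is uniformly efficient when $p\ln n=o(\sqrt n)$. Otherwise no estimator is.

## 1. Introduction

Mutual information measures dependence of any form between two random vectors, and it is widely used as a training signal in representation learning and generative modeling. The densities that define it are rarely available. The mutual information neural estimator (MINE) of Belghazi et al. (2018) avoids them by training a network, called the critic, to separate observed pairs from shuffled pairs. Its variance, however, can be exponential in the quantity being estimated (Song and Ermon, 2020).

Fazeliasl et al. (2025) proposed a Bayesian nonparametric (BNP) remedy, DPMINE, which replaces the empirical distribution by a finite approximation to a Dirichlet process (DP) posterior. Their limiting expectation theorem states that the posterior mean of the objective is asymptotically no smaller than the population bound. Their consistency theorem states that the maximized objective converges almost surely. Neither gives a rate, describes the spread of the posterior, or says how large the critic may be.

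In this paper we answer all three questions. We show that the posterior mean of DPMINE equals, up to an explicit second-order error, the oracle estimator that knows the density ratio. We also identify the limiting posterior distribution. It follows that a single draw of DPMINE is asymptotically more variable than MINE, whereas the posterior mean sheds the exponential term in the variance of MINE. The error bounds are linear in the output range of the critic, which lets them cover every nondegenerate Gaussian law.

We then prove a lower bound that applies to every estimator. Over ReLU network models it matches the error of DPMINE, including the logarithm. In particular, no bias correction can enlarge the range of network sizes for which efficient estimation is possible.

Section 2 recalls the variational approach and the guarantees available for it. Section 3 defines the estimators and states the main theorems. Section 4 compares DPMINE with MINE and verifies the hypotheses in examples, and Section 5 concludes. Proofs and limitations are collected in the Appendix.

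## 2. Fundamentals of Mutual Information Inference and Existing Guarantees

### 2.1 Mutual information

Let $Z=(X,Y)$ have law $P$ on $\mathbb R^d$, and let $Q=P_X\otimes P_Y$. We write $Pf=\int f\,dP$. The MI is $I=\mathrm D_{\rm KL}(P,Q)$. By the Donsker–Varadhan (DV) formula (Donsker and Varadhan, 1983), $I$ is the supremum over bounded continuous $T$ of

$$\mathcal L(T)=PT-\ln Qe^{T}.$$

Given independent observations $Z_1,\dots,Z_n\sim P$, MINE maximizes an empirical version of $\mathcal L$. It replaces $P$ by the empirical measure $P_n$, and $Q$ by the empirical measure of the pairs $(X_i,Y_{\pi(i)})$ for a uniform random permutation $\pi$.

When $I<\infty$, fix a finite version of $r=dP/dQ$ and put

$$\sigma^2=\operatorname{Var}_P(\ln r),\qquad \chi^2=Q(r-1)^2,\qquad I_n=\frac1n\sum_{i=1}^n\ln r(Z_i).$$

Jensen's inequality gives $\chi^2\ge e^I-1$. The influence function of MI is $\ln r-I$, so $\sigma^2$ is the nonparametric efficiency bound. We call an estimator $\tilde I$ *efficient* if $\sqrt n\,\mathbb E|\tilde I-I_n|\to0$.

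### 2.2 Guarantees for variational estimators

Nguyen et al. (2010) obtained the rate $n^{-1/2}$ for two-sample divergence estimation when a sufficiently small critic class contains the true ratio. For neural critics, the closest work is Sreekumar and Goldfeld (2022). For compactly supported laws they proved the bound $O(k^{-1/2}+n^{-1/2})$ with $k$ hidden units, under a Fourier condition implied by $\lfloor d/2\rfloor+3$ derivatives. They also treated unbounded supports by truncation, and proved a minimax lower bound of order $n^{-1/2}$. Goldfeld et al. (2022) applied this theory to sliced MI, and Sreekumar and Kato (2025) derived deviation inequalities. These neural bounds are of first order, with constants exponential in the range of the critic, and they do not identify a limit law.

Song and Ermon (2020) exhibited the variance term $\chi^2/n$ for the true critic and independent samples from $Q$. Keziou and Regnault (2017) used all pairs of observations in a finite-dimensional ratio model to build tests of independence. For deep estimation of the ratio itself, see Lang et al. (2026) and the references there. Outside the variational family, efficient estimators of entropy and MI are known for smooth densities (Kandasamy et al., 2015; Berrett et al., 2019).

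On the Bayesian side, Gaussian limits of DP posteriors are classical for distribution functions (Lo, 1983), and are known for Bayesian bootstrap minimizers of finite-dimensional losses (Lyddon et al., 2019). They do not account for a growing critic class or for the shuffle. Fazeliasl et al. (2026) present a Bayesian bootstrap version of MINE and report tighter and less variable estimates. Our comparisons refer to the estimator defined in their 2025 paper.

## 3. Finite-sample and limit theory for DPMINE and its optimality over ReLU networks

### 3.1 Dirichlet process

Under a $\mathrm{DP}(a,H)$ prior (Ferguson, 1973), the posterior is $\mathrm{DP}(\alpha,H^*)$, where $\alpha=a+n$ and $H^*=(aH+nP_n)/\alpha$. The finite approximation of Ishwaran and Zarepour (2002) is

$$\mu=\sum_{\ell=1}^N J_\ell\,\delta_{Z^*_\ell},\qquad J\sim\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N),\qquad Z^*_\ell=(X_\ell^*,Y_\ell^*)\overset{\rm IID}{\sim}H^*,$$

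with $J$ independent of the atoms and the data. Throughout, $n\ge3$ and $m=\min(n,N)$.

**Remark 1.** The numbers $a\ge0$ and $N$ are deterministic but may vary with $n$. The base measure $H$ is arbitrary and may depend on the data. Fazeliasl et al. (2025) write the two variables as functions of one vector; pushing $H$ forward through these functions gives our setting.

### 3.2 DPMINE: rates, limit law and efficiency

Let $\mathcal T$ be a class of measurable critics with values in $[-B,B]$, where $B\ge1$, and suppose it is totally bounded in the supremum norm. Its complexity is

$$D=\ln(nBK),$$

where $K$ is the smallest size of a $1/n$-net contained in $\mathcal T$. We consider two surrogates for $Q$.

**Shuffle representation.** With $\pi$ an independent uniform permutation of $\{1,\dots,N\}$, let $\nu^\pi=\sum_\ell J_\ell\,\delta_{(X^*_\ell,Y^*_{\pi(\ell)})}$.

**Product representation.** Let $\nu^\otimes=\mu_X\otimes\mu_Y$.

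For a label $\bullet\in\{\pi,\otimes\}$, define

$$\hat I^\bullet=\sup_{T\in\mathcal T}\{\mu T-\ln\nu^\bullet e^T\},\qquad \bar I^\bullet=\mathbb E[\hat I^\bullet\mid Z_1,\dots,Z_n].$$

The estimator $\hat I^\pi$ is exactly the DV-based DPMINE.

The bounds below hold for any reference critic $T_0\in\mathcal T$, which is used only in the analysis. Put $t_0=T_0-\ln Qe^{T_0}$. Choose any $R$ with $\sup e^{t_0}\le R\le e^{2B}$, which is always possible, and set

$$A=I-\mathcal L(T_0),\qquad \tau=P(r>R).$$

The two error terms are

$$\varepsilon^\pi=A+B\tau+\frac{BRD}{m}+\frac{BRa}{n},\qquad 
\varepsilon^\otimes=A+B\tau+\frac{B(R+D)}{m}+\frac{BRa}{n}.$$

In Theorems 1 and 2, $C$ is a universal constant. In their limit statements $P$ is fixed, while $N,a,H,\mathcal T,B,T_0,R$ may depend on $n$.

**Theorem 1 (Limiting expectation).** *Let $I<\infty$. For either label,*

$$\mathbb E\,|\bar I^\bullet-I_n|\le C\varepsilon^\bullet .$$

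*In particular, if $\sigma<\infty$ and $\sqrt n\,\varepsilon^\bullet\to0$, then $\bar I^\bullet$ is efficient and $\sqrt n(\bar I^\bullet-I)\Rightarrow \mathrm N(0,\sigma^2)$.*

The next theorem describes the individual draws. Put $s_\pi^2=\sigma^2+\chi^2$ and $s_\otimes^2=\sigma^2$.

**Theorem 2 (Rate, limit law and consistency).**

*i. If $I<\infty$, then $\mathbb E|\hat I^\bullet-I|\le C\,(s_\bullet/\sqrt m+\varepsilon^\bullet)$.*

*ii. If moreover $0<s_\bullet<\infty$ and $\sqrt m\,\varepsilon^\bullet\to0$, then the conditional law of*

$$\frac{\hat I^\bullet-\bar I^\bullet}{\sqrt{1/n+1/N}}$$

*given the data converges to $\mathrm N(0,s_\bullet^2)$, in probability, in the bounded Lipschitz metric.*

*iii. For every $P$, if $e^{2B}(\sqrt{D/m}+a/n)\to0$, then $\hat I^\pi-\sup_{\mathcal T}\mathcal L$ and $\bar I^\pi-\sup_{\mathcal T}\mathcal L$ tend to zero almost surely.*

**Remark 2.** Part iii is a routine by-product. It recovers the qualitative DV conclusions of Fazeliasl et al. (2025) under explicit growth conditions. For a single bounded critic, it shows that the inequality in their limiting expectation theorem is an equality. Parts i and ii, together with Theorem 1, are the new content.

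**Remark 3.** Suppose that $\sigma>0$, $n/N\to c<\infty$, and the hypotheses of part ii hold. Let $\Phi$ be the standard normal distribution function. By Theorems 1 and 2, an equal-tailed credible interval of level $1-2\Phi(-z)$ has limiting coverage

$$1-2\Phi\big(-z\sqrt{1+c}\;s_\bullet/\sigma\big).$$

Shuffle intervals are therefore too wide, however large $N$ is. Product intervals have nominal coverage when $N/n\to\infty$, and this does not require $\chi^2<\infty$.

### 3.3 Embedding ReLU networks in DPMINE

For $p\ge d$, let $\mathcal N(L,p,B)$ consist of the ReLU networks with at most $L$ hidden layers, width at most $p$, and at most $p$ nonzero parameters, all in $[-p,p]$. Inputs are clipped to $[-p,p]^d$ and outputs to $[-B,B]$.

There are at most $(2pL)^{Cp}$ architectures and zero patterns. For each, the map from parameters to functions is $(2p)^{CL}$-Lipschitz in supremum norms, because every weight matrix has absolute row sums at most $p^2$. A grid on the parameters gives the standard estimate

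$$D\le CpL\ln(npB).\tag{1}$$

If $L\ge2$ and $p,B\to\infty$, then $\sup_{\mathcal T}\mathcal L\to I\in[0,\infty]$ for every $P$. This follows from the DV formula and universal approximation, with the second layer used to keep the approximant bounded. Theorem 2(iii) then gives almost sure convergence to $I$ itself.

To assess optimality, let $\mathcal P_p$ be the set of laws on $[0,1]^d$ for which $\ln r$ has a version in $\mathcal N(L,p,B)$. The infima below are over all estimators, possibly randomized.

**Theorem 3 (Minimax optimality).** *Fix $d\ge2$, $L\ge7$, $B\ge1$ and $a\ge0$. Take $\mathcal T=\mathcal N(L,p,B)$ and $N\ge n$. There are positive constants $p_0,c_1,c_2$, depending only on $d,L,B,a$, such that the following hold for $p_0\le p\le n/\ln n$ and either label.*

*i. DPMINE attains the minimax rate:*

$$c_1\Big(\frac1{\sqrt n}+\frac{p\ln n}{n}\Big)\le\inf_{\tilde I}\sup_{\mathcal P_p}\mathbb E|\tilde I-I|\le\sup_{\mathcal P_p}\mathbb E|\hat I^\bullet-I|\le c_2\Big(\frac1{\sqrt n}+\frac{p\ln n}{n}\Big).$$

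*ii. The distance to the oracle satisfies*

$$c_1\frac{p\ln p}{n}\le\inf_{\tilde I}\sup_{\mathcal P_p}\mathbb E|\tilde I-I_n|\le\sup_{\mathcal P_p}\mathbb E|\bar I^\bullet-I_n|\le c_2\frac{p\ln n}{n}.$$

*Hence an estimator that is efficient uniformly over $\mathcal P_{p_n}$ exists if and only if $p_n\ln n=o(\sqrt n)$, and in that case the posterior mean of DPMINE is one.*

For integral functionals of Hölder densities, bias correction lowers the smoothness needed for the parametric rate from $d/2$ to $d/4$ (Birgé and Massart, 1995). Theorem 3 shows that there is no analogous gain over network models.

## 4. Examples

### 4.1 MINE versus DPMINE

**Proposition 4.** *Suppose that $\sigma>0$, $\chi^2<\infty$, $\sqrt n\,\varepsilon^\pi\to0$ and $n/N\to c<\infty$. For each estimator $\tilde I$ below, built on the same class $\mathcal T$, the error $\sqrt n(\tilde I-I)$ has a centered normal limit with the stated variance.*

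| Estimator | Limiting variance |
|---|---|
| MINE | $\sigma^2+\chi^2$ |
| One DPMINE draw, $\hat I^\pi$ | $\sigma^2+(1+c)(\sigma^2+\chi^2)$ |
| One product draw, $\hat I^\otimes$ | $(2+c)\sigma^2$ |
| Either posterior mean, $\bar I^\bullet$ | $\sigma^2$ |

To first order, the variance reduction comes from averaging over the shuffle, and it does not depend on the prior. It can be large. For $k$ independent Gaussian coordinate pairs with correlation $\varrho$, one has $\sigma^2=k\varrho^2$ and $\chi^2=(1-\varrho^2)^{-k}-1$.

### 4.2 Smooth and Gaussian models

**Proposition 5.** *Let $a$ be fixed and $N\ge n$. In each case below, suitable classes $\mathcal N(L,p,B)$ give $\sqrt n\,\varepsilon^\bullet\to0$ for both labels.*

*i. $P$ is supported on $[0,1]^d$, and $\ln r$ has a $\beta$-Hölder version on this cube with $\beta>d/2$. Here $\varepsilon^\bullet=O\big((\ln^3n/n)^{2\beta/(2\beta+d)}\big)$.*

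*ii. $P$ is supported on $[0,1]^d$, and $\ln r$ extends to a function with a Fourier representation $\hat f$ satisfying $\int\|\xi\|_1^2|\hat f(\xi)|\,d\xi<\infty$. Here $\varepsilon^\bullet=O(n^{-(d+2)/(2d+2)}\ln n)$, with one hidden layer.*

*iii. $P$ is any nondegenerate Gaussian law. One may take $B=\ln n$ and $L=p=\lceil\ln^3n\rceil$, whatever the mean and covariance.*

Cases i and ii place no smoothness assumption on the marginals. Case ii is the Fourier condition used by Sreekumar and Goldfeld (2022), under which we obtain efficiency and a limit law in addition to the rate.

### 4.3 One shuffle versus all pairs

The error $\varepsilon^\pi$ contains the product $RD$ where $\varepsilon^\otimes$ contains the sum $R+D$. The next example shows that this difference is real.

**Proposition 6.** *Let $X=Y$ be uniform on $\{1,\dots,k\}$, with $k=\lfloor n^\gamma\rfloor$ and $0<\gamma<1$. Take $N=n$, $a$ fixed and $B=\ln n$. Let $\mathcal T$ consist of the critics $T_E$, $E\subseteq\{1,\dots,k\}$, equal to $B$ on $\{x=y\in E\}$ and to $-B$ elsewhere.*

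*i. $\mathbb E|\hat I^\otimes-I|\to0$ for every $\gamma<1$, and $\mathbb E|\hat I^\pi-I|\to0$ for $\gamma<1/2$.*

*ii. For $\gamma>1/2$, $\hat I^\pi/\ln n\to2$ in probability, although $I/\ln n\to\gamma$.*

## 5. Concluding remarks

We have replaced the consistency of DPMINE by finite-sample bounds and an exact posterior limit law. Over fixed-depth ReLU models the resulting rate is minimax, and the posterior mean is uniformly efficient whenever any estimator is. In practice, the results favor averaging posterior draws for point estimation, and using the product representation with $N\gg n$ for interval estimation. A natural next step is to treat critics trained by stochastic gradient descent with a fresh posterior draw at every step.

## Appendix A. Notations

- $C$ denotes a universal constant that may change from line to line, and $\|f\|$ is the supremum norm.
- $\kappa=1/m+a/n$ and $v=1/n+1/N$.
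- $v_0=\mathbb E\sum_\ell J_\ell^2=\frac{\alpha+N}{N(\alpha+1)}$, so that $1/N\le v_0\le v$.
- $\mathbb E^*$ is expectation given the data, and $Q^*=H_X^*\otimes H_Y^*$.
- Each atom carries a *label*. With probability $1/\alpha$ the label is $i\in\{1,\dots,n\}$ and the atom is $Z_i$. Otherwise the label is $0$ and the atom is drawn from $H$.
- $w_i$ is the total weight of the atoms with label $i$. Labels and weights are independent of the data.
- $\delta=1-\sum_{i\ne j}w_iw_j$. Sums over $i,j$ involving these weights run over $\{1,\dots,n\}$.

## Appendix B. Theoretical proofs

The proofs use several established devices: Hoeffding's (1963) representation of U-statistics, the colouring argument of Janson (2004), decoupling (de la Peña and Giné, 1999), and maximal inequalities with a quadratic offset (Liang et al., 2015). The lower bound combines the zigzag compositions of Telgarsky (2016) with the mixture method used for sparse quadratic functionals (Collier et al., 2017).

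### B.1 Auxiliary lemmas

An atom with a nonzero label has law $P$. If two atoms have distinct nonzero labels, then $(X^*_\ell,Y^*_{\ell'})$ has law $Q$. For $\ell\ne\ell'$, the labels fail to be distinct and nonzero with probability at most $(2a+1)/n$. The expected mass of the pairs with $\ell=\ell'$ is $1/N$ under $\nu^\pi$ and $v_0$ under $\nu^\otimes$. Hence, for bounded $h$,

$$|\mathbb E\mu h-Ph|\le2\|h\|a/n,\qquad |\mathbb E\nu^\bullet h-Qh|\le C\|h\|\kappa,\qquad \mathbb E\delta\le C\kappa.\tag{2}$$

**Lemma 7.** *Let $(\hat G,G)$ be $(\mu,P)$ or $(\nu^\pi,Q)$. Let $\mathcal F$ be a finite set of functions with $\|f\|\le b$, and let $0<\lambda\le1/(2b)$. For $x\ge0$, with probability at least $1-e^{-x}$,*

$$\max_{f\in\mathcal F}\big\{|\hat Gf-Gf|-\lambda Gf^2\big\}_+\le C\Big(\frac{\ln(2|\mathcal F|)+x}{\lambda m}+\frac{ba}n\Big).$$

*The expectation of the left side obeys the same bound with $x=0$. For a single bounded function,*

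$$\mathbb E|\hat Gf-Gf|\le C\big(\sqrt{Gf^2/m}+\|f\|\kappa\big).\tag{3}$$

*Proof.* Put $M=m/3$ and $\varphi(u)=u+u^2$. For $|u|\le1/2$ and $0\le\theta\le1$, both $e^{\theta u}-1$ and $-\ln(1-\theta u)$ are at most $\theta\varphi(u)$. Let $\|f\|\le1/8$, $f_1=\varphi(f)$ and $f_2=\varphi(f_1)$. Then $|f_1|\le\frac98|f|$, $|f_2|\le1.3|f|$, and $\varphi(f_2)\le f+4f^2$. We first treat $\nu^\pi$, integrating out one source of randomness at a time.

*Step 1: the weights.* Write $J_\ell=\Gamma_\ell/\sum_{\ell'}\Gamma_{\ell'}$ with independent $\Gamma_\ell\sim\mathrm{Gamma}(\alpha/N,1)$. The denominator has mean $\alpha$ and is independent of $J$. For numbers $|c_\ell|\le1/8$, Jensen's inequality gives

$$\mathbb Ee^{M\sum J_\ell c_\ell}\le\mathbb Ee^{(M/\alpha)\sum\Gamma_\ell c_\ell}=\prod_\ell\Big(1-\frac{Mc_\ell}{\alpha}\Big)^{-\alpha/N}\le\exp\Big\{\frac MN\sum_\ell\varphi(c_\ell)\Big\}.$$

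*Step 2: the atoms and the shuffle.* Given $\pi$, colour the edges of its nontrivial cycles with three colours so that the pairs $\{\ell,\pi(\ell)\}$ of each colour are disjoint. Given the data, the variables $(X^*_\ell,Y^*_{\pi(\ell)})$ of one colour are independent with law $Q^*$. Since $3M/N\le1$, Hölder's inequality yields

$$\mathbb E^*\Big[\exp\Big\{\frac MN\sum_\ell f_1(X^*_\ell,Y^*_{\pi(\ell)})\Big\}\,\Big|\,\pi\Big]\le\exp\{MQ^*f_2+F\},$$

where $F$ is the number of fixed points of $\pi$. As $\mathbb E\binom Fj\le1/j!$, we have $\mathbb Ee^F\le e^{e-1}$.

*Step 3: the data.* Let $U$ be the average of $f_2(X_i,Y_j)$ over $i\ne j$. Then $Q^*f_2\le U+2\|f_2\|(2a+1)/n$. Moreover, $U$ is an average, over orderings of the sample, of means of $\lfloor n/2\rfloor\ge M$ independent terms. By Jensen's inequality, $\mathbb Ee^{MU}\le\exp\{MQ\varphi(f_2)\}$.

The three steps give

$$\ln\mathbb E\exp\{M(\hat Gf-Gf-4Gf^2)\}\le C+CM\|f\|a/n.$$

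The same argument applies to $\mu$, where Steps 2 and 3 involve only sums of independent terms. Apply this bound to $\pm\lambda f/4$ for $f\in\mathcal F$. Markov's inequality and a union bound prove the tail estimate, and integrating it bounds the expectation. Optimizing over $\lambda$ gives (3). ∎

The product representation admits a better bound, because $r$ integrates to one in each variable separately.

**Lemma 8.** *Let $R\ge1$ and $0\le\rho\le\min(r,R)$. Let $\mathcal F$ be finite with $\|f\|\le b$, and let $0<\lambda\le1/b$. Then*

$$\mathbb E\max_{f\in\mathcal F}\big\{|(\nu^\otimes-Q)(\rho f)|-\lambda Q(\rho f^2)\big\}_+\le C\Big(\frac{\ln(2|\mathcal F|)}{\lambda m}+bR\kappa\Big),\tag{4}$$

$$\mathbb E|\nu^\otimes\rho-1|\le3(1-Q\rho)+CR\kappa.\tag{5}$$

*Proof.* The functions $\rho_X(x)=\int\rho(x,\cdot)\,dP_Y$ and $\rho_Y(y)=\int\rho(\cdot,y)\,dP_X$ are at most one almost everywhere.

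*Step 1: a weighted maximal inequality.* Apply Steps 1 and 2 of Lemma 7 to the labels, with the function $\frac18\mathbf 1\{\text{label}=i\}$. This gives $\mathbb Ee^{mw_i/24}\le e^{m/(3\alpha)}\le1+m/n$. Since $x^2e^{x/48}\le C(e^{x/24}-1)$ for $x\ge0$, the variable

$$\omega=\frac1m+\sum_{i=1}^nw_i^2e^{mw_i/48}$$

satisfies $\mathbb E\omega\le C/m$.

Condition on $w$. Let $0\le u_i\le2w_i$, $\bar u=\sum u_i$ and $0<\eta\le1$. Let $V_i$ be independent with law $G$, and let $\mathcal H$ be a finite set of functions bounded by $4$. Put $\theta=\eta/(384\omega)$, so that $|\theta u_ih|\le mw_i/48$. The inequality $e^z\le1+z+z^2e^{|z|}/2$ gives

$$\ln\mathbb Ee^{\theta\sum u_ih(V_i)}\le\theta(\bar u\,Gh+\eta\,Gh^2).$$

Consequently,

$$\mathbb E\max_{h\in\mathcal H}\Big\{\sum_iu_ih(V_i)-\bar u\,Gh-\eta\,Gh^2\Big\}_+\le\frac{384\,\omega\ln(1+|\mathcal H|)}{\eta}.\tag{6}$$

*Step 2: decoupling.* By scaling, assume $b=1$. By adjoining $-\mathcal F$, it suffices to prove (4) without the absolute value. Replacing $\nu^\otimes(\rho f)$ by $\sum_{i\ne j}w_iw_j(\rho f)(X_i,Y_j)$ costs at most $R\delta$.

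Let $\epsilon_i$ be independent fair bits. Put $u_i=2w_i\epsilon_i$ and $u_j'=2w_j(1-\epsilon_j)$, with sums $\bar u$ and $\bar u'$. The off-diagonal sum is the expectation over $\epsilon$ of

$$\sum_iu_i\,\xi_f(X_i),\qquad\text{where }\ \xi_f(x)=\sum_ju_j'(\rho f)(x,Y_j).$$

By convexity it suffices to bound this decoupled sum. Since $\bar u+\bar u'\le2$, we have $\bar u\bar u'\le1$. Also $\mathbb E(1-\bar u\bar u')=\mathbb E\delta$. From now on, condition on $w$ and $\epsilon$.

*Step 3: a truncation common to all $f$.* Let $\xi_1$ be $\xi_f$ for $f\equiv1$. Put $h_f=\xi_f\mathbf 1\{\xi_1\le4\}$ and $\Delta=\xi_1\mathbf 1\{\xi_1>4\}$. Then

$$|\xi_f-h_f|\le\Delta,\qquad |h_f|\le4,\qquad h_f^2\le4\xi_{f^2},$$

the last by Cauchy–Schwarz. For almost every $x$ we have $\mathbb E\xi_1(x)\le2$. Since $s\le(s-2)^2$ for $s\ge4$, it follows that

$$\mathbb E\Delta(x)\le\operatorname{Var}\xi_1(x)\le4R\omega.$$

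*Step 4: two applications of (6).* Take $\eta=\lambda/17$. Apply (6) to the functions $h_f$, conditionally on the observations with $\epsilon_j=0$. This gives, simultaneously for all $f$,

$$\sum_iu_i\xi_f(X_i)\le\sum_ju'_j\zeta_f(Y_j)+\Xi_1+\sum_iu_i\Delta(X_i)+2P_X\Delta,$$

where $\Xi_1$ is the maximum in (6) and

$$\zeta_f(y)=\int\big[\rho\,(\bar uf+4\eta f^2)\big](x,y)\,P_X(dx).$$

The two terms involving $\Delta$ have total expectation at most $16R\omega$. Since $\rho_Y\le1$, we have $|\zeta_f|\le3$ almost everywhere and $P_Y\zeta_f^2\le9Q(\rho f^2)$. A second application of (6), with maximum $\Xi_2$, gives

$$\sum_ju_j'\zeta_f(Y_j)\le\bar u\bar u'\,Q(\rho f)+17\eta\,Q(\rho f^2)+\Xi_2.$$

Finally, $|Q(\rho f)|\le1$, so $\bar u\bar u'Q(\rho f)\le Q(\rho f)+1-\bar u\bar u'$. Taking expectations and using (2) proves (4).

*Step 5: proof of (5).* Put $\rho^\circ=\rho-\rho_X-\rho_Y+Q\rho$, so that

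$$\rho-1=\rho^\circ+(\rho_X-1)+(\rho_Y-1)+(1-Q\rho).$$

Each of the last three terms has $L^1(Q)$ norm $1-Q\rho$. The variables $\rho^\circ(X_i,Y_j)$ are orthogonal for different unordered pairs $\{i,j\}$, and $Q(\rho^\circ)^2\le Q\rho^2\le R$. Given $w$, the sum $\sum_{i\ne j}w_iw_j\rho^\circ(X_i,Y_j)$ therefore has second moment at most $2R\omega^2$. The remaining mass of $\nu^\otimes$ contributes at most $R\delta$. ∎

We now eliminate the maximization over critics. Define

$$\Omega=\{e^{-3B}\le r\le R\},\qquad\psi=\mathbf 1_\Omega\ln r,\qquad\rho=\mathbf 1_\Omega\, r,\qquad S^\bullet=\mu\psi-\nu^\bullet\rho+1.$$

Note that $R\ge1$, $\|\psi\|\le3B$ and $1-Q\rho=P(\Omega^c)$.

**Lemma 9.** *If $I<\infty$, then*

$$BP(\Omega^c)+P|\psi-\ln r|\le C(A+B\tau),\tag{7}$$

*and $\mathbb E|\hat I^\bullet-S^\bullet|\le C\varepsilon^\bullet$.*

*Proof.* We drop the label. Let $u_0=t_0-\ln r$. Then $Pu_0=-A$ and $Pe^{u_0}\le1$, so

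$$P(e^{u_0}-1-u_0)\le A.$$

On $\{0<r<e^{-3B}\}$ we have $u_0\ge B$, because $\|t_0\|\le2B$. The integrand is at least $B/2$ there, and so $BP(\Omega^c)\le2A+B\tau$. Also $|\ln r|\le2B+1+(e^{u_0}-1-u_0)$. Integrating this over $\Omega^c$ proves (7).

*Upper bound.* The objective is $2$-Lipschitz in $T$. It equals $\max_{|c|\le B}\{\mu(T+c)-\nu e^{T+c}+1\}$. Restrict $T$ to a minimal $1/n$-net and $c$ to multiples of $1/n$. This gives a deterministic set $\mathcal G$ of functions bounded by $2B$, with $\ln(2|\mathcal G|)\le CD$, such that

$$\hat I\le\frac3n+\max_{t\in\mathcal G}\{\mu t-\nu e^t+1\}.$$

For $t\in\mathcal G$, put $u=(t-\ln r)\mathbf 1_\Omega$ and $f=u+u^2/(7B)$. Then $\|u\|\le5B$ and $|f|\le2|u|$. The elementary inequality $e^u\ge1+u+u^2/(2+|u|)$ gives $e^t\ge\rho(1+f)$. Since $Q(\rho f)=Pf$,

$$\mu t-\nu e^t+1\le S+2B\mu(\Omega^c)+\Big[(\mu-P)u-\frac{Pu^2}{14B}\Big]+\Big[(Q-\nu)(\rho f)-\frac{Pu^2}{14B}\Big].$$

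We bound the expected maximum over $\mathcal G$ of the positive part of each bracket.

- For the first bracket, Lemma 7 with $b=5B$ and $\lambda=1/(14B)$ gives $CB(D/m+a/n)$.
- For the second bracket with $\nu^\pi$, note that $Q(\rho f)^2\le4R\,Pu^2$. Lemma 7 with $b=10BR$ and $\lambda=1/(56BR)$ gives $CBR(D/m+a/n)$.
- For the second bracket with $\nu^\otimes$, note that $Q(\rho f^2)\le4Pu^2$. Inequality (4) with $b=10B$ and $\lambda=1/(56B)$ gives $CB(D/m+R\kappa)$.

Together with (2) and (7), these bounds show that $\mathbb E(\hat I-S)_+\le C\varepsilon$.

*Lower bound.* We have $\hat I\ge\mu t_0-\nu e^{t_0}+1$, so (2) gives $\mathbb E\hat I\ge I-A-C(B+R)\kappa$. By (2) and (7), $|\mathbb ES-I|\le C\varepsilon$. Therefore

$$\mathbb E|\hat I-S|=2\,\mathbb E(\hat I-S)_+-\mathbb E(\hat I-S)\le C\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 1

By Lemma 9, it suffices to compare $\mathbb E^*S^\bullet$ with $I_n$. First, $\mathbb E^*\mu\psi=H^*\psi$ differs from $P_n\psi$ by at most $6Ba/n$. By (7), $\mathbb E|P_n\psi-I_n|\le C(A+B\tau)$.

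Next,

$$\mathbb E^*\nu^\pi\rho=(1-\tfrac1N)Q^*\rho+\tfrac1NH^*\rho,\qquad\mathbb E^*\nu^\otimes\rho=(1-v_0)Q^*\rho+v_0H^*\rho.$$

These differ by at most $R/n$. Hence (5) and (7) give $\mathbb E|\mathbb E^*\nu^\bullet\rho-1|\le C\varepsilon^\bullet$ for both labels. This proves the bound. The limit statement follows from the central limit theorem for $I_n$. ∎

### B.3 Proof of Theorem 2

**Part i.** Writing a variance as half the mean squared difference of two independent copies gives $\operatorname{Var}_P\psi\le\sigma^2+9B^2P(\Omega^c)$. Also $Q(\rho-1)^2\le\chi^2+2P(\Omega^c)$.

Apply (3) to $\psi-P\psi$. For $\nu^\pi$, also apply it to $\rho-1$; for $\nu^\otimes$, use (5) instead. Since $B\sqrt{P(\Omega^c)/m}\le BP(\Omega^c)+B/m$, inequality (7) yields $\mathbb E|S^\bullet-I|\le C(s_\bullet/\sqrt m+\varepsilon^\bullet)$. Lemma 9 completes the proof.

**Part ii.** The hypothesis implies $m\to\infty$, $\sqrt m\,BR\kappa\to0$, $v_0/v\to1$ and $P(\Omega^c)\to0$. Hence $\psi\to\ln r$ in $L^2(P)$. If $\chi^2<\infty$, then also $Q(\rho-r)^2=P(r\mathbf 1_{\Omega^c})\to0$.

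*Reduction to fixed bounded functions.* Fix $\eta>0$, and choose a bounded $f$ within $\eta$ of $\ln r$ in $L^2(P)$. For the shuffle, choose a bounded $g$ within $\eta$ of $r-1$ in $L^2(Q)$ whose integral in each variable vanishes. This is possible because the orthogonal projection $g\mapsto g-g_X-g_Y+Qg$ preserves boundedness and fixes $r-1$. For the product representation, take $g=0$. Put

$$S'=\mu f-\nu^\pi g,\qquad s_\eta^2=\operatorname{Var}_Pf+Qg^2.$$

As $\eta\to0$ we have $s_\eta\to s_\bullet$, so we may assume $s_\eta>0$.

By (3), and by (5) in the product case, $S^\bullet-S'$ is within $(C\eta+o(1))\sqrt v$ of a constant in $L^1$. Lemma 9 then gives

$$\limsup_n\ v^{-1/2}\,\mathbb E\big|(\hat I^\bullet-\bar I^\bullet)-(S'-\mathbb E^*S')\big|\le C\eta.$$

It remains to show that $(S'-\mathbb E^*S')/\sqrt v$ has conditional limit $\mathrm N(0,s_\eta^2)$.

*The conditional variance.* Write $h(z,z')=f(z)-g(x,y')$ and $\bar h=(H^*\otimes H^*)h$. Then $S'=\sum_\ell J_\ell h(Z^*_\ell,Z^*_{\pi(\ell)})$ and $\mathbb E^*S'=\bar h+O(1/N)$.

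Let $\mathcal C$ be the set of indices in cycles of $\pi$ of length at least three. Its complement has expected size at most $2$, and so has expected weight at most $2/N=o(\sqrt v)$. We may therefore consider

$$\sum_{\ell\in\mathcal C}\xi_\ell,\qquad \xi_\ell=J_\ell\{h(Z^*_\ell,Z^*_{\pi(\ell)})-\bar h\}.$$

Given the data, $J$ and $\pi$, these terms are centered, and their sum has variance

$$V=V_0\sum_{\mathcal C}J_\ell^2+2V_1\sum_{\mathcal C}J_\ell J_{\pi(\ell)}.$$

Here $V_0$ is the conditional variance of $h(Z_1^*,Z_2^*)$, and $V_1$ is its conditional covariance with $h(Z_2^*,Z_3^*)$. By the law of large numbers for bounded V-statistics, and since $a/n\to0$, both converge in probability to their values under $P$. Because $g$ integrates to zero in each variable, these values are $s_\eta^2$ and $0$.

The Dirichlet moment formulas give

$$\mathbb E\sum_\ell J_\ell^4\le6v_0^3,\qquad\mathbb E\sum_{\ell\ne\ell'}J_\ell^2J_{\ell'}^2\le v_0^2.$$

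Thus $\sum J_\ell^2/v\to1$ in probability. Moreover, $\mathbb E\sum_{\ell\notin\mathcal C}J_\ell^2\le2v_0/N$ and $\sum J_\ell J_{\pi(\ell)}\le\sum J_\ell^2$. Hence $V/v\to s_\eta^2$ in probability.

*Normal approximation.* We use the following bound (Ross, 2011, Section 3.2). Suppose centered variables $\xi_\ell$ have dependency neighborhoods of size at most $q$, and their sum has variance $V$. Then the Wasserstein distance between $V^{-1/2}\sum\xi_\ell$ and $\mathrm N(0,1)$ is at most

$$q^2V^{-3/2}\sum\mathbb E|\xi_\ell|^3+Cq^{3/2}V^{-1}\Big(\sum\mathbb E\xi_\ell^4\Big)^{1/2}.$$

Conditionally on the data, $J$ and $\pi$, it applies with the neighborhoods $\{\pi^{-1}(\ell),\ell,\pi(\ell)\}$. We have $\sum J_\ell^4=O_P(v^3)$, and $\sum J_\ell^3=O_P(v^2)$ by Cauchy–Schwarz. The distance is therefore $O_P(\sqrt v)$. The bounded Lipschitz distance is bounded and convex, so we may average over $J$ and $\pi$. Letting $\eta\to0$ proves part ii.

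**Part iii.** For large $n$, apply Lemma 7 to a minimal net of $\mathcal T$ and to its exponentials, with $b=e^B$, $\lambda=\sqrt{D/m}/(2e^B)$ and $x=2\ln n$. The logarithm is $e^B$-Lipschitz on $[e^{-B},\infty)$. Outside an event $E_n$ of probability at most $2n^{-2}$, we obtain

$$|\hat I^\pi-\sup_{\mathcal T}\mathcal L|\le Ce^{2B}\big(\sqrt{D/m}+a/n\big).$$

The Borel–Cantelli lemma proves the claim for $\hat I^\pi$. The left side never exceeds $4B$, and eventually $B\le\ln n$. Thus $\sum_nB\,\mathbb E^*\mathbf 1_{E_n}$ has finite expectation, and its terms tend to zero almost surely. This proves the claim for $\bar I^\pi$. ∎

### B.4 Proof of Theorem 3

For the upper bounds take $T_0=\ln r$ and $R=e^B$. Then $A=\tau=0$, $\sigma\le B$ and $\chi^2\le e^B$. Theorems 1 and 2(i), together with (1), give both upper bounds.

For the lower bounds it suffices to treat $d=2$, since independent uniform coordinates can be appended.

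*A family of laws.* Let $k=\lfloor p/24\rfloor$ and $0<\epsilon\le1/2$. The wave $\Lambda(s)=4\operatorname{dist}(s,\mathbb Z)-1$ maps the uniform law on a period to the uniform law on $[-1,1]$. For $\theta\in\{1,\dots,k^2\}^k$, let $\phi_\theta$ be continuous, with $\phi_\theta(0)=0$ and slope $k\theta_j$ on $[(j-1)/k,j/k]$. On $[0,1]^2$ define

$$r_\theta(x,y)=\frac{\epsilon}{\sinh\epsilon}\exp\{\epsilon\Lambda(\phi_\theta(x)+y)\}.$$

As $y$ crosses $[0,1]$, or $x$ crosses one of the $k$ intervals, the argument of $\Lambda$ moves linearly through a whole number of periods. So $r_\theta$ is the density of a law $P_\theta$ with uniform marginals, and it is also the density ratio of that law.

*Membership in $\mathcal P_p$.* On $[0,1]$, put

$$z(u)=\operatorname{dist}(2ku,2\mathbb Z)=2k\,u_++4k\sum_{j=1}^{2k-1}(-1)^j\Big(u-\frac j{2k}\Big)_+.$$

Its threefold composition is $\operatorname{dist}(8k^3u,2\mathbb Z)$. Hence

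$$\Lambda(\phi_\theta(x)+y)=2\,(z\circ z\circ z)\Big(\frac{\phi_\theta(x)+y}{4k^3}\Big)-1.$$

Thus $\ln r_\theta$ is a network with hidden widths $k+1,1,2k,1,2k,1,2k$. It has at most $21k+3\le p$ nonzero parameters, each of size at most $4k$. Since $|\ln r_\theta|\le2\epsilon\le B$, we have $P_\theta\in\mathcal P_p$. The uniform law $P_0$ also belongs to $\mathcal P_p$, and its MI is zero.

*Separation.* Under $P_\theta$, the variable $\Lambda(\phi_\theta(X)+Y)$ has density proportional to $e^{\epsilon u}$ on $[-1,1]$. Its variance $V(\epsilon)$ lies in $[1/9,1]$, since this density is at least $e^{-1}$ times the uniform density. The MI, written $I(\epsilon)$, does not depend on $\theta$, and $I'(\epsilon)=\epsilon V(\epsilon)$. Consequently

$$I(\epsilon)\ge\epsilon^2/18,\qquad\sigma\le\epsilon.$$

*Indistinguishability.* Let $g=(\epsilon/\sinh\epsilon)e^{\epsilon\Lambda}-1$ and $\Gamma(s)=\int_0^1g(s+y)g(y)\,dy$. The function $\Gamma$ has period one and mean zero, and $\Gamma(0)=\epsilon\coth\epsilon-1\le\epsilon^2/3$.

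On the $j$th interval, $\phi_\theta-\phi_{\theta'}$ is a constant integer if $\theta_j=\theta_j'$. Otherwise it moves linearly through a whole number of periods. Therefore

$$\iint r_\theta r_{\theta'}=1+\int_0^1\Gamma\big(\phi_\theta(x)-\phi_{\theta'}(x)\big)\,dx=1+\frac{\Gamma(0)}k\,\#\{j:\theta_j=\theta_j'\}.$$

Choose $\epsilon^2=k\ln k/n$, which is at most $1/24$. Let $\bar P$ be the average of $P_\theta^n$ over $\theta$. For independent uniform $\theta,\theta'$, the number of agreements is $\mathrm{Binomial}(k,k^{-2})$. For $k\ge2$,

$$\int\Big(\frac{d\bar P}{dP_0^n}\Big)^2dP_0^n\le\big(1+k^{-2}e^{n\epsilon^2/(3k)}\big)^k\le\exp(k^{-2/3})\le2.$$

Thus $\mathrm{TV}(\bar P,P_0^n)\le1/2$. Every estimator then satisfies

$$\mathbb E_{P_0^n}|\tilde I|+\mathbb E_{\bar P}|\tilde I-I(\epsilon)|\ge I(\epsilon)/2.$$

Its risk is therefore at least $\epsilon^2/72$ at $P_0$ or at some $P_\theta$.

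*Conclusion.* At each of these laws, $\mathbb E|I_n-I|\le\epsilon/\sqrt n$. This is at most $\epsilon^2/144$ once $k\ln k\ge144^2$. Since $\epsilon^2\asymp p\ln p/n$, the lower bound in part ii follows.

For part i, also fix one $\theta$ and compare $\epsilon=1/4$ with $\epsilon=(1+n^{-1/2})/4$. The MI values differ by at least $1/(144\sqrt n)$. Since $V\le1$, the KL divergence between the two sample laws is at most $1/32$. Pinsker's inequality and the same two-point argument give risk at least a constant times $n^{-1/2}$.

If $p\le n^{1/4}$, then $p\ln n=o(\sqrt n)$. Otherwise $\ln p\ge\frac14\ln n$. Hence $n^{-1/2}+p\ln p/n\asymp n^{-1/2}+p\ln n/n$, which proves part i. The same dichotomy shows that $p\ln p=o(\sqrt n)$ is equivalent to $p\ln n=o(\sqrt n)$, which proves the last assertion. ∎

### B.5 Proof of Proposition 4

The last row is Theorem 1. For a single draw, conditioning characteristic functions on the data shows that $\sqrt n(\bar I^\bullet-I)$ and $\sqrt n(\hat I^\bullet-\bar I^\bullet)$ converge jointly to independent normal variables. Their variances are $\sigma^2$ and $(1+c)s_\bullet^2$.

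MINE is the shuffle estimator with $N=n$, weights $J_\ell=1/n$, and atoms that are independent with law $P$. In that setting the first two bounds in (2) hold with $a=0$. Lemma 7 follows from its Step 2 alone, with $P$ in place of $H^*$. The shuffle case of Lemma 9 uses no other probabilistic input, so it also holds, and MINE has bias $o(n^{-1/2})$.

The proof of Theorem 2(ii) now applies with $\mathbb E$ in place of $\mathbb E^*$ and with $v=1/n$. Here $V_0=s_\eta^2$ and $V_1=0$ exactly. The limiting variance is $\sigma^2+\chi^2$. ∎

### B.6 Proof of Proposition 5

Since $\varepsilon^\otimes\le2\varepsilon^\pi$, we only bound $\varepsilon^\pi$. In parts i and ii, take a fixed $B\ge1$ bounding $|\ln r|$, and let $R=e^{2B}$, so that $\tau=0$. If $u=T_0-\ln r$ satisfies $|u|\le\eta\le1$ on the cube, then $A\le P(e^u-1-u)\le\eta^2$. Hence $\varepsilon^\pi=O(\eta^2+D/n)$.

**Part i.** By Schmidt-Hieber (2020, Theorem 5), for all large $k\le n$ a $\beta$-Hölder function on $[0,1]^d$ is uniformly within $O(k^{-\beta/d})$ of a ReLU network with $O(\ln n)$ layers, width $O(k)$, and $O(k\ln n)$ nonzero parameters bounded by one. By (1), $D=O(k\ln^3n)$. Take $k\asymp(n/\ln^3n)^{d/(2\beta+d)}$.

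**Part ii.** By Klusowski and Barron (2018, Theorem 2), a function satisfying the Fourier condition is uniformly within $O(k^{-1/2-1/d}\sqrt{\ln k})$ on $[-1,1]^d$ of an affine function plus $k$ ReLU units with bounded parameters. Here $D=O(k\ln n)$. Take $k\asymp n^{d/(2d+2)}$.

**Part iii.** Let $\varrho<1$ be the largest canonical correlation. In canonical coordinates, with covariance $\Sigma$, the integral $Pr^\vartheta$ for $\vartheta>0$ is finite when $(1+\vartheta)\Sigma^{-1}-\vartheta\,\mathrm{Id}$ is positive definite. This holds when $\vartheta\varrho<1$. Fix such a $\vartheta>1$, and put $R_0=n^{1/(1+\vartheta)}$.

Let $T_*$ be $\ln r$ clipped to $[-B,\ln R_0]$. Then $\min(r,R_0)\le e^{T_*}\le r+1/n$. So $Qe^{T_*}\to1$, and

$$I-\mathcal L(T_*)\le P\{\ln(r/R_0)\}_++1/n=O(R_0^{-\vartheta}).$$

The function $\ln r$ is a constant plus a signed sum of at most $d$ squares of affine functions. The construction of Yarotsky (2017, Proposition 2) approximates $x^2$ on $[0,1]$ within $\eta$ using $O(\ln(1/\eta))$ layers and parameters, all bounded by a constant. Rescale it, and cap the result at $\ln R_0$ with one more layer. For large $n$ this gives $T_0\in\mathcal N(L,p,B)$ with values in $[-B,\ln R_0]$ and $|T_0-T_*|\le1/n$ on $[-\ln n,\ln n]^d$.

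Under both $P$ and $Q$, the complement of this cube has probability smaller than any power of $1/n$. Hence $|PT_0-PT_*|$ and $|Qe^{T_0}-Qe^{T_*}|$ are $O(1/n)$, and we may take $R=2R_0$. Then $A$ and $\tau$ are $O(R_0^{-\vartheta})$, and $D=O(\ln^7n)$. Therefore

$$\varepsilon^\pi=O\big(n^{-\vartheta/(1+\vartheta)}\ln^8n\big)=o(n^{-1/2}).\qquad∎$$

### B.7 Proof of Proposition 6

Here $r=k\mathbf 1\{x=y\}$, $I=\ln k$ and $\sigma=0$. With $T_0=T_{\{1,\dots,k\}}$, we may take $R=k$, and then $\tau=0$, $A\le1/n$ and $D=O(k)$. Thus $\varepsilon^\otimes=O(k\ln n/n)$ and $\varepsilon^\pi=O(k^2\ln n/n)$. Theorem 2(i) proves part i.

For part ii, let $E$ be the set of symbols $j$ for which $(j,j)$ is not among the shuffled pairs. Then $\nu^\pi e^{T_E}=e^{-B}$, so

$$2B\,\mu(x=y\in E)\le\hat I^\pi\le2B.$$

The argument for (2) gives $\mathbb E|E^c|=O(n/k)$ and $\mathbb E\nu^\otimes(x=y)=O(1/k)$. Two applications of Cauchy–Schwarz yield

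$$\mathbb E\mu(x=y\in E^c)\le\mathbb E\sqrt{|E^c|\,\nu^\otimes(x=y)}=O(\sqrt n/k)\to0.$$

Atoms drawn from $H$ have expected total weight $O(1/n)$. Hence $\mu(x=y\in E)\to1$ in probability. ∎

## Appendix C. Limitations

The results assume independent observations and concern the global maximum of the DV objective. They do not cover optimization error, the Jensen–Shannon variant of DPMINE, or data-driven choices of $a$ and $N$. When the MI is infinite, as it often is for a deterministic encoder, only Theorem 2(iii) applies. Minimax optimality is proved for fixed depth and output range. We do not claim that the smoothness threshold in Proposition 5(i) is optimal among all estimators.

## References

Belghazi, M. I., Baratin, A., Rajeswar, S., Ozair, S., Bengio, Y., Courville, A., and Hjelm, R. D. (2018). Mutual information neural estimation. *ICML*.

Berrett, T. B., Samworth, R. J., and Yuan, M. (2019). Efficient multivariate entropy estimation via k-nearest neighbour distances. *Annals of Statistics*, 47.

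Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Annals of Statistics*, 23.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Donsker, M. D. and Varadhan, S. R. S. (1983). Asymptotic evaluation of certain Markov process expectations for large time, IV. *Communications on Pure and Applied Mathematics*, 36.

Fazeliasl, F., Zhang, M. M., Jiang, B., and Kong, L. (2025). A deep Bayesian nonparametric framework for robust mutual information estimation. arXiv:2503.08902.

Fazeliasl, F., et al. (2026). A Bayesian bootstrap framework for mutual information neural estimation: Bridging classical mutual information learning and Bayesian nonparametric learning. *Transactions on Machine Learning Research*.

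Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1.

Goldfeld, Z., Greenewald, K., Nuradha, T., and Reeves, G. (2022). k-sliced mutual information: A quantitative study of scalability with dimension. arXiv:2206.08526.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Ishwaran, H. and Zarepour, M. (2002). Exact and approximate sum representations for the Dirichlet process. *Canadian Journal of Statistics*, 30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24.

Kandasamy, K., Krishnamurthy, A., Póczos, B., Wasserman, L., and Robins, J. M. (2015). Nonparametric von Mises estimators for entropies, divergences and mutual informations. *NeurIPS*.

Keziou, A. and Regnault, P. (2017). Semiparametric estimation of mutual information and related criteria: Optimal test of independence. *IEEE Transactions on Information Theory*, 63.

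Klusowski, J. M. and Barron, A. R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64.

Lang, J., Liu, Y., and Qin, J. (2026). Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Lo, A. Y. (1983). Weak convergence for Dirichlet processes. *Sankhyā A*, 45.

Lyddon, S. P., Holmes, C. C., and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika*, 106.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys*, 8.

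Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48.

Song, J. and Ermon, S. (2020). Understanding the limitations of variational mutual information estimators. *ICLR*.

Sreekumar, S. and Goldfeld, Z. (2022). Neural estimation of statistical divergences. *Journal of Machine Learning Research*, 23.

Sreekumar, S. and Kato, K. (2025). Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.
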